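# Greedy Calibration of Tests for Variable Selection: a Threshold at $(n/\log^2 p)^{4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When variables are ordered and then tested on the same data, the tests must be calibrated against the ordering. Rohart (2012) proposed to do so by running forward selection on pure noise, whereas the least favourable ordering is given by best subset selection. We determine up to which model size $d$ the first can stand in for the second. For Gaussian designs we compare three null statistics: the greedy one, the best subset one, and the sum of the $d$ largest of $p$ independent chi-square variables. Up to negligible errors they are ranked in this order, and both gaps have exact order $d^3\log^4p/n^2$. Any two of the three laws therefore merge if and only if $d=o((n/\log^2p)^{4/5})$. Far beyond this size, the worst-case level of the greedily calibrated test tends to one, while a calibration that ignores the design remains valid. For these designs we also obtain the exact range of the chi-square approximation of the maximum spurious correlation, which Fan, Shao and Zhou (2018) proved for $d\log(pn)=o(n^{1/7})$.

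## 1 Introduction

Many selection methods for high-dimensional data first rank the variables and then decide where to cut the list. Irrelevant variables that are ranked high fit the noise much better than variables chosen in advance, and the decision has to allow for this.

Rohart (2012) cuts the list with a version of the multiple test of Baraud et al. (2003). The critical values come from forward selection on simulated noise, or from sums of largest chi-square variables when the design is orthonormal. Lemmas 3.1 and 3.5 of that paper assert that the greedy statistic dominates the test statistic, by an argument that uses no property of the ordering. This cannot hold for every ordering, since forward selection may miss the best subset. It is natural to ask how large the model must be before the difference matters.

The null law of the greedy $R^2$ has been studied by simulation (McIntyre et al., 1983), and exact tests exist for single forward steps (Tibshirani et al., 2016). The null $R^2$ of the best subset is the square of the maximum spurious correlation. The closest earlier result is that of Fan et al. (2018). For isotropic sub-Gaussian designs, they approximate the law of $nR^2$ by that of the sum of the $d$ largest of $p$ chi-square variables when $d\log(pn)=o(n^{1/7})$, and they note that this exponent may not be optimal. Fan and Zhou (2016) treat more general likelihoods. When $d$, $n$ and $p$ are proportional, Nakanishi-Ohno et al. (2016) study exhaustive search by the replica method and greedy search numerically. We know of no comparison of the two searches at the scale of their fluctuations.

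We work in the model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),$$
with $J=\{j,\beta_j\ne0\}$. The relevant columns are fixed and linearly independent. The others are independent standard Gaussian vectors, independent of $\epsilon$, as in the simulations of Rohart (2012). Their normalization plays no role.

We study the test that should stop the procedure when the ordering has put $J$ first. It involves only projections onto the orthogonal complement of $\operatorname{span}(X_J)$. Replacing $n$ and $p$ by $n-|J|$ and $p-|J|$, we may thus assume that $J=\emptyset$ and $Y=\epsilon$. We fix $\eta\in(0,1/10)$ and assume throughout that $n\to\infty$ with
$$p\ge\eta n,\qquad L:=\log p=n^{o(1)},\qquad 1\le d\le n^{1-\eta}.\tag{H}$$

We write $\Pi_S$ for the orthogonal projector onto $\operatorname{span}(X_j,j\in S)$ and $\|\cdot\|$ for the Euclidean or operator norm. We set
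$$U(S)=n\,\frac{\|\Pi_S\epsilon\|^2}{\|\epsilon\|^2},\qquad \Delta=\frac{d^3L^4}{n^2},\qquad d_*=\Big(\frac n{L^2}\Big)^{4/5},$$
so that $\Delta/\sqrt d=(d/d_*)^{5/2}$. For a given size, the Fisher statistic of $S$ is an increasing function of $U(S)$. The positive constants $c,C$ depend only on $\eta$ and may change from line to line. All bounds hold for $n$ large enough, uniformly in $d$.

Section 2 compares the null statistics, and Section 3 draws the consequences for testing. All proofs are in Appendix A.

## 2 The three null statistics

### 2.1 The size of the gaps

Forward selection starts from $S_0=\emptyset$ and obtains $S_{t+1}$ by adding to $S_t$ the index $i_{t+1}$ that maximizes $U$. Let $z_j=\langle X_j,\epsilon\rangle/\|\epsilon\|$. These variables are i.i.d. standard Gaussian, and we order them as $z_{(1)}^2\ge\dots\ge z_{(p)}^2$. Define
$$G_d=U(S_d),\qquad B_d=\max_{|S|=d}U(S),\qquad Z_d=\sum_{t=1}^d z_{(t)}^2 .$$
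The law of $Z_d$ is the one used by Rohart (2012) for orthonormal designs.

**Theorem 2.1.** *Assume (H). There are deterministic numbers $\kappa=\kappa_{n,p,d}\in[c,C]$ such that, with probability at least $1-n^{-c}$,*
$$|Z_d-B_d-\kappa\Delta|\le n^{-c}(\sqrt d+\Delta)\tag{1}$$
*and*
$$c\Delta-n^{-c}\sqrt d\ \le\ B_d-G_d\ \le\ C\Delta+n^{-c}\sqrt d.\tag{2}$$

**Comments**

1. The three statistics have order $dL$, and the fluctuations of $Z_d$ have order $\sqrt d$. A restricted isometry bound makes $B_d-Z_d$ negligible at that scale only for $d=o(n^{1/2}L^{-3/2})$.

2. The order $\Delta$ has the following heuristic explanation. The score of the entering variable falls by about $k/d$ over the last $k$ steps, while each individual score fluctuates by about $L\sqrt{k/n}$. The two effects balance at $k=d^2L^2/n$. About that many decisions are wrong in hindsight, and each costs about $dL^2/n$.

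3. When $\sigma$ is known, one uses $\|\Pi_S\epsilon\|^2/\sigma^2=U(S)\|\epsilon\|^2/(n\sigma^2)$. This changes the statistics by at most $n^{-c}\sqrt d$ with probability at least $1-n^{-c}$. All our results hold for this version too.

### 2.2 The null laws

**Corollary 2.2.** *Assume (H), and take any two of $G_d$, $B_d$, $Z_d$. The Kolmogorov distance between their laws tends to $0$ if and only if $d/d_*\to0$. It tends to $1$ if $d/d_*\to\infty$. The same holds, in probability, for their conditional laws given $X$.*

Applied to $B_d$ and $Z_d$, this gives a necessary and sufficient condition for the approximation (3.5) of Fan et al. (2018), for Gaussian designs satisfying (H).

## 3 Non-ordered variable selection

Let $\mathcal D$ be a set of model sizes, with critical values $u_d$ that may depend on $X$. Given an ordering, the test rejects if for some $d\in\mathcal D$ the set $S$ of the first $d$ variables satisfies $U(S)>u_d$. The largest conditional level over all data-dependent orderings is
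$$\mathbb P(\exists d\in\mathcal D,\ B_d>u_d\mid X).\tag{3}$$
It is attained by putting first a best subset of an offending size, whenever there is one.

Fix $\alpha\in(0,1)$. We consider the two calibrations of Rohart (2012).

- **Greedy** (P3 and P5 there). The $u_d$ are conditional quantiles of $G_d$ given $X$, of a common order, such that $\mathbb P(\exists d\in\mathcal D,\ G_d>u_d\mid X)=\alpha$.
- **Orthonormal** (P4 there). The $u_d$ are quantiles of $Z_d$, of a common order, such that $\mathbb P(\exists d\in\mathcal D,\ Z_d>u_d)=\alpha$.

Let $\alpha_G$ and $\alpha_Z$ be the corresponding values of (3).

### 3.1 A single model size

**Theorem 3.1.** *Assume (H) and let $\mathcal D=\{d\}$. Each of the convergences in probability $\alpha_G\to\alpha$ and $\alpha_Z\to\alpha$ holds if and only if $d/d_*\to0$. If $d/d_*\to\infty$, then $\alpha_G\to1$ and $\alpha_Z\to0$ in probability.*

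### 3.2 The multiple test

**Theorem 3.2.** *Let $p$ satisfy (H), and let $\mathcal D$ consist of the powers of $2$ not exceeding $D$, where $D<\min(n,p)$.*

1. *If $D\le n^{4/5-\eta}$, then $\alpha_G\to\alpha$ in probability.*
2. *If $D\ge n^{4/5+\eta}$, then $\alpha_G\to1$ in probability.*
3. *If $D\le n^{1-\eta}$, then $\alpha_Z\le\alpha+o_{\mathbb P}(1)$.*

**Comments**

1. The original procedure uses sizes up to order $\min(n,p)$, so it falls under the second case. Truncating the collection restores the level asymptotically, for every ordering.

2. The orthonormal calibration was proposed for orthonormal designs with known variance. Applied to $U$, it needs neither $\sigma$ nor a simulation involving $X$. It is valid here over a wider range than the greedy one, even when $p$ is much larger than $n$.

3. The failure in the second case concerns the least favourable ordering. We make no such claim for the p-value and Bolasso orderings used by Rohart (2012).

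## 4 Conclusion

For Gaussian designs, forward selection on noise calibrates a test against all orderings exactly when the model size is small compared with $(n/\log^2p)^{4/5}$. The same condition governs the chi-square approximation of the maximum spurious correlation. Beyond it, the greedy calibration is liberal and the orthonormal one is conservative. We have not identified the constants in the two gaps, and the proofs rely on the Gaussian design.

## A Proofs

### A.1 Standard estimates

We write "w.h.p." for "with probability at least $1-n^{-c}$", and $\tilde O(a)$ for a quantity bounded by $L^Ca$. By (H), a factor $n^{-c}$ absorbs any power of $L$. In particular, $\tilde O(d/\sqrt n)\le n^{-c}\sqrt d$.

Let $\bar F$ be the tail function of $\chi^2_1$, and define $\lambda_t$ by $p\bar F(\lambda_t)=t$. The hazard rate of $\chi_1^2$ decreases to $1/2$ and is at most $1$ on $[1,\infty)$. Hence, for $1\le t\le t'\le4d$,
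$$\lambda_t\asymp L,\qquad \log(t'/t)\le\lambda_t-\lambda_{t'}\le2\log(t'/t).\tag{4}$$
Moreover, the density at $x\ge1$ is at most $(t/p)e^{|x-\lambda_t|}$. Therefore, if $1/n\le h=o(1)$,
$$\sum_j\mathbb E\,e^{-|z_j^2-\lambda_t|/h}\le Cth.\tag{5}$$
By Gaussian and binomial tail bounds, with probability at least $1-p^{-20}$ we have, for all $t\le4d$,
$$\max_j|z_j|\le C\sqrt L,\qquad |z_{(t)}^2-\lambda_t|\le \frac{L^2}{\sqrt t},\qquad \big|\#\{j:z_j^2>\lambda_t\}-t\big|\le L^2\sqrt t.\tag{6}$$

The singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Consider such a matrix with $n$ or $n-1$ rows and at most $p+1$ columns. With probability at least $1-p^{-20}$, every set of at most $2d+1$ columns has its singular values in
$$[\sqrt n(1-\delta),\sqrt n(1+\delta)],\qquad\delta=C\sqrt{dL/n}.\tag{7}$$

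### A.2 Forward selection

Let $P_t=I_n-\Pi_{S_t}$ and set
$$r_t=\frac{P_t\epsilon}{\|P_t\epsilon\|},\qquad \xi_j(t)=\langle X_j,r_t\rangle,\qquad \ell_t=-\log(1-G_t/n).$$
The index $i_{t+1}$ maximizes $\xi_j(t)^2/\|P_tX_j\|^2$ over $j\notin S_t$. Call the maximum $\sin^2\theta_t$. Then
$$n-G_{t+1}=(n-G_t)\cos^2\theta_t,\qquad e^{-(\ell_{t+1}-\ell_t)}=\cos^2\theta_t.\tag{8}$$

We embed the scores $\xi_j(t)$ in independent diffusions, which keep running after their variable is selected. The sequential conditioning is a known device; see Lemma 2 of Koka et al. (2026). A similar autoregression serves as an approximate model of matching pursuit in arXiv:2612.10720.

**Lemma A.1.** *On an enlarged probability space there are independent stationary Ornstein–Uhlenbeck processes $V_j$, with covariance $e^{-|u-u'|/2}$ and $V_j(0)=z_j$, with the following property. Set $v_j(t)=V_j(\ell_t)$. W.h.p., for all $t\le3d$ and $j\notin S_t$,*
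$$\sin^2\theta_t\le CL/n,\qquad\|P_tX_j\|^2=n-t+\tilde O(\sqrt n),\qquad \xi_j(t)=v_j(t)+\tilde O(n^{-1/2}),\tag{9}$$
$$\sum_{i\in S_t}v_i(t)^2=G_t+\tilde O(d/\sqrt n).\tag{10}$$

**Proof.** If $j\notin S_t$, the first $t$ steps coincide with those of the algorithm run without column $j$, and the latter are independent of $X_j$. A union bound gives $|\xi_j(t)|\le C\sqrt L$ and the first two claims of (9).

Let $E_t=\operatorname{span}(\epsilon,X_{S_t})$. Let $\mathcal F_t$ record $\epsilon$, the first $t$ selected indices and columns, the norms of all columns, their projections onto $E_t$, and the auxiliary variables used before step $t$. Both $i_{t+1}$ and $\theta_t$ are $\mathcal F_t$-measurable. Let $X_j^\perp$ be the component of $X_j$ orthogonal to $E_t$. By induction and rotational invariance, given $\mathcal F_t$, the $X_j^\perp$ with $j\notin S_t$ have independent uniform directions in $E_t^\perp$. Also
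$$r_{t+1}=\cos\theta_t\,r_t+\sin\theta_t\,q_t,$$
where $q_t$ is a unit vector proportional to $X^\perp_{i_{t+1}}$.

For $j\notin S_{t+1}$, set $g_{t,j}=\chi_{t,j}\langle X_j,q_t\rangle/\|X_j^\perp\|$, where the $\chi_{t,j}$ are fresh independent chi variables with $n-t-1$ degrees of freedom. For $j\in S_{t+1}$, let $g_{t,j}$ be a fresh standard Gaussian variable. Given $\mathcal F_t$, the $g_{t,j}$ are i.i.d. standard Gaussian. Define $v_j(0)=z_j$ and
$$v_j(t+1)=\cos\theta_t\,v_j(t)+\sin\theta_t\,g_{t,j}.$$
By (8), this is the Ornstein–Uhlenbeck transition over the $\mathcal F_t$-measurable time $\ell_{t+1}-\ell_t$. Filling in independent bridges, and continuing freely after the last step, gives the processes $V_j$.

Until $j$ is selected, $e^{\ell_t/2}(\xi_j(t)-v_j(t))$ has increments
$$e^{\ell_{t+1}/2}\sin\theta_t\,(\langle X_j,q_t\rangle-g_{t,j}).$$
They are conditionally symmetric, and w.h.p. all of them are $\tilde O(1/n)$. Azuma's inequality for the truncated increments proves the last claim of (9).

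Let $N_t$ be the left side of (10). By (9),
$$\cos^2\theta_t\,v_{i_{t+1}}(t)^2=(n-t)\sin^2\theta_t+\tilde O(n^{-1/2}).$$
Also $\sum_{j\in S_{t+1}}g_{t,j}^2=t+\tilde O(\sqrt n)$ w.h.p. Expanding the squares and using (8), we get
$$N_{t+1}-G_{t+1}=\cos^2\theta_t\,(N_t-G_t)+\sin(2\theta_t)\sum_{j\in S_{t+1}}v_j(t)g_{t,j}+\tilde O(n^{-1/2}).$$
Given $\mathcal F_t$, the middle term is centered Gaussian, with variance $\tilde O(d/n)$ w.h.p. Multiply by $e^{\ell_{t+1}}=1+o(1)$ and sum over $t$. The exponential martingale inequality gives (10). ∎

We record some consequences. W.h.p., for all $j$ and all $u,u'\in[0,1]$,
$$|V_j(u)|\le C\sqrt L,\qquad |V_j(u)-V_j(u')|\le C\sqrt{L(|u-u'|+n^{-4})},\tag{11}$$
and (6) holds for $(V_j(u))_j$ at every point of the grid $n^{-4}\mathbb Z\cap[0,1]$. Moving to the nearest grid point changes each $V_j(u)^2$ by $\tilde O(n^{-2})$, which is negligible below.

Let $b_t=\max_{j\notin S_t}v_j(t)^2$. It is at least the $(t+1)$-th largest of all the $v_j(t)^2$. Thus (6), (8) and (9) give
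$$v_{i_{t+1}}(t)^2=b_t+\tilde O(n^{-1/2})\ \ge\ \lambda_k-2L^2/\sqrt k\qquad(t<k\le4d),\tag{12}$$
$$G_{t+1}-G_t=b_t+O(tL^2/n)+\tilde O(n^{-1/2}).\tag{13}$$
Set $h_t=tL^2/n+L^2/\sqrt t$. The next lemma bounds the total amount by which selected variables fall below the current threshold.

**Lemma A.2.** *Fix $A\ge1$. W.h.p., for all $n^{1/4}\le t\le d$, with $t'=t+\lfloor Ath_t\rfloor$,*
$$\sum_{j\in S_{t'}}\big(\lambda_t+Ah_t-v_j(t)^2\big)_+\le C_A\,th_t^2 .$$

**Proof.** Let $j=i_{s+1}$ with $s<t'$. Apply (12) at time $s$ with $k=\max(s+1,\lceil t/2\rceil)$. By (4),
$$V_j(\ell_s)^2\ge\lambda_t+\frac{(t-s)_+}{2t}-C_Ah_t.$$
We have $|\ell_s-\ell_t|\le CL|s-t|/n$ and $s-t\le Ath_t$. So for $\gamma=cn/(tL)$ with $c$ small, and a constant $A'$ depending on $A$,
$$V_j(\ell_s)^2-\gamma|\ell_s-\ell_t|\ge\lambda_t-A'h_t.\tag{14}$$

Now fix $t$ and a grid point $u$. Define
$$O_j=\sup_{u'\in[0,1]}\big(V_j(u')^2-V_j(u)^2-\gamma|u'-u|\big)$$
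if $V_j$ satisfies the first bound of (11), and $O_j=0$ otherwise. Given $V_j(u)$, the process is an Ornstein–Uhlenbeck process in both time directions. Its square has drift at most $1\le\gamma/2$. Its square also has quadratic variation rate at most $CL$, as long as that bound holds. The exponential martingale inequality yields
$$\mathbb P(O_j>y\mid V_j(u))\le2e^{-c\gamma y/L}\le2e^{-cy/h_t}.$$

The variables
$$T_j=\big(\lambda_t+2Ah_t-V_j(u)^2\big)_+\mathbf 1\{V_j(u)^2+O_j\ge\lambda_t-2A'h_t\}$$
are independent, lie in $[0,CL]$, and satisfy
$$\mathbb E(T_j\mid V_j(u))\le C_Ah_t\,e^{-c|V_j(u)^2-\lambda_t|/h_t}.$$
By (5) and Bernstein's inequality, $\sum_jT_j\le C_Ath_t^2+CL^2$ with probability at least $1-p^{-10}$. Note that $th_t^2\ge L^4$. Take a union bound over $t$ and $u$, choose $u$ nearest to $\ell_t$, and use (14). ∎

**Lemma A.3.** *W.h.p., $Z_d-G_d\le C\Delta+n^{-c}\sqrt d$.*

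**Proof.** By (11) and (13), $G_{s+1}-G_s\ge z_{(s+1)}^2-\tilde O(\sqrt{(s+1)/n})$. Hence
$$Z_t-G_t\le n^{-c}\sqrt t\qquad(t\le n^{1/4}),\tag{15}$$
and we may assume that $d>n^{1/4}$.

Let $Z_t(u)$ be the sum of the $t$ largest $V_j(u)^2$. By the last two bounds of (6), at grid points,
$$Z_t(u)=t\lambda_t+\sum_j(V_j(u)^2-\lambda_t)_++\tilde O(1).$$
Fix $t\le d$ and a grid point $u\le CdL/n$. The variables $(V_j(u)^2-\lambda_t)_+-(z_j^2-\lambda_t)_+$ are independent and symmetric. By (6) and (11), only $\tilde O(d)$ of them are nonzero, and each is $\tilde O(\sqrt{d/n})$. Apply Hoeffding's inequality given their absolute values, then a union bound. W.h.p.,
$$Z_t(\ell_t)=Z_t+\tilde O(1+d/\sqrt n)\qquad(t\le d).\tag{16}$$

Let $t$ be the largest integer at most $d$ such that $t\le n^{1/4}$ or $G_{t+1}-G_t\le z_{(t+1)}^2$. Then $Z_d-G_d\le Z_t-G_t+CL$. If $t\le n^{1/4}$, (15) concludes.

Otherwise, (6) and (13) give $b_t\le\lambda_t+Ah_t$ for a constant $A$. By Lemma A.2,
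$$Z_t(\ell_t)\le\sum_{j\in S_t}\max(v_j(t)^2,b_t)\le\sum_{j\in S_t}v_j(t)^2+Cth_t^2.$$
Since $th_t^2\le2\Delta+2L^4$, the result follows from (10) and (16). ∎

### A.3 The best subset

The next proof follows the interpolation behind the inequality of Gordon (1985), keeping the remainder as in Guerra (2003). A small temperature $T$ on the supports gains a term linear in $T$ and costs a term quadratic in $T$. This is the mechanism behind the negative entropy in the solution of Sherrington and Kirkpatrick (1975). Separate temperatures for supports and coefficients also appear in Nakanishi-Ohno et al. (2016).

**Lemma A.4.** *There is a deterministic $M\ge0$ such that w.h.p.*
$$|Z_d-B_d-M|\le n^{-c}(\sqrt d+M).$$
*If $d>n^{3/4}$, then $M\ge c\Delta$.*

**Proof.** Take $y=\epsilon/\|\epsilon\|$ as the first basis vector. The first row of $X$ is then $z$, and the other rows form an independent standard Gaussian matrix $W$. We have $\sqrt{B_d/n}=\max\langle z,x\rangle/\|Xx\|$, the maximum being over $d$-sparse $x$. So (7) gives $B_d=Z_d(1+O(\delta))$. This settles the case $d\le n^{1/4}$ with $M=0$. Assume from now on that $d>n^{1/4}$.

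*Step 1: the optimal coefficients are not small.* Let $\mathcal X$ be the set of unit vectors with exactly $d$ nonzero coordinates, all at least $c_0/\sqrt d$ in absolute value. Let $S^0$ index the $d$ largest $z_j^2$, and let $x^0=z_{S^0}/\sqrt{Z_d}$. For small $c_0$, (6) gives $x^0\in\mathcal X$.

We show that $\mathcal X$ also contains $a/\|a\|$, where $a$ is the coefficient vector of $y$ on the best subset $S$. Take $i\in S$, set $S'=S\setminus\{i\}$, and let $R$ consist of $d$ indices outside $S$ among those of the $2d$ largest $z_j^2$. By (6) and (7),
$$\|X_R^\top(y-\Pi_{S'}y)\|\ge\|z_R\|-C\delta\sqrt{dL}\ge c\sqrt{dL}.$$
Some $j\in R$ therefore has $U(S'\cup\{j\})-U(S')\ge cL$. By optimality of $S$,
$$cL\le U(S)-U(S')\le na_i^2\|X_i\|^2.$$
Since $n^2\|a\|^2\le2U(S)\le CdL$, we obtain $a_i^2\ge c\|a\|^2/d$.

*Step 2: reduction to an expectation.* Let $w\sim\mathcal N(0,I_{n-1})$ be independent of $(z,W)$, and let $\rho=\mathbb E\sqrt{Z_d}/\mathbb E\|w\|\asymp\sqrt{dL/n}$. For $s\in[0,1]$, set
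$$H_s(x)=\sqrt{1-s\rho^2}\,\langle z,x\rangle-\rho\,\big\|\sqrt s\,Wx+\sqrt{1-s}\,w\big\|,\qquad\Phi=\max_{x\in\mathcal X}H_1(x).$$
Write $\sin\phi=\rho$ and $\sin\phi_x=\langle z,x\rangle/\|Xx\|$. Then $H_1(x)=\|Xx\|\sin(\phi_x-\phi)$. W.h.p. all these angles are $O(\delta)$, so Step 1 gives
$$\Phi=\big(\sqrt{B_d}-\rho\sqrt n\big)(1+O(\delta)).\tag{17}$$

Let $x^*$ maximize $H_1$, with support $S^*$, and let $k=|S^*\setminus S^0|$. From $H_1(x^*)\ge H_1(x^0)$ and (7), we get $\langle z,x^*\rangle\ge(1-C\delta)\sqrt{Z_d}$. Hence $\|x^*-z_{S^*}/\sqrt{Z_d}\|^2\le C\delta$. By (4) and (6), we also get
$$C\delta dL\ge Z_d-\|z_{S^*}\|^2\ge\sum_{i=1}^k\big(z_{(d)}^2-z_{(d+i)}^2\big)\ge\frac{ck^2}d-\frac{2kL^2}{\sqrt d}.$$
So w.h.p. $k/d\le n^{-c}$, and $\|x^*-x^0\|^2\le C(\delta+k/d)\le n^{-c}$.

The gradient of $\Phi-\sqrt{Z_d}$ in $(z,W)$ has squared norm at most $2\|x^*-x^0\|^2+3\rho^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\Phi-\sqrt{Z_d})\le n^{-c}$. Moreover, $\rho\sqrt n=(1+O(1/n))\mathbb E\sqrt{Z_d}$, and $|\sqrt{Z_d}-\mathbb E\sqrt{Z_d}|\le\sqrt L$ w.h.p. Thus (17) becomes
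$$\sqrt{B_d}-\sqrt{Z_d}=(1+O(\delta))\,\mathbb E\Phi+O(n^{-c}).$$
Multiply by $\sqrt{B_d}+\sqrt{Z_d}=2(1+O(n^{-c}))\mathbb E\sqrt{Z_d}$. This gives the first claim with $M=-2\,\mathbb E\sqrt{Z_d}\;\mathbb E\Phi$, once we know that $\mathbb E\Phi\le0$.

*Step 3: interpolation.* Replace $\mathcal X$ by an arbitrarily fine finite net, and let $\mathcal X_S$ be its part with support $S$. The bounds below do not depend on the net. For $\nu'\ge\nu>0$ with $\log|\mathcal X|/\nu'\le n^{-2}$, define
$$\Psi(H)=\frac1\nu\log\sum_{|S|=d}\Big(\sum_{x\in\mathcal X_S}e^{\nu'H(x)}\Big)^{\nu/\nu'},\qquad\varphi(s)=\mathbb E\Psi(H_s).$$
We have $\Psi(H)\ge\max H$. The first derivatives $\pi_x=\partial_x\Psi$ form a probability on $\mathcal X$. The rows of the Hessian sum to zero, and $\partial_x\partial_{x'}\Psi\le-\nu\pi_x\pi_{x'}$ for $x\ne x'$. We write $\mathbb E_s$ for the expectation over $(z,W,w)$ and over two independent draws $x,x'$ from $\pi$, computed at $H_s$.

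Let $e_x$ be the direction of the vector inside the norm in $H_s(x)$. The cross-covariance of two such vectors has derivative $(\langle x,x'\rangle-1)I_{n-1}$ in $s$. It vanishes for $x=x'$, so the Hessian of the norm does not contribute. The covariance of the linear terms has derivative $-\rho^2\langle x,x'\rangle$. Gaussian integration by parts and the zero row sums give
$$\begin{aligned}\varphi'(s)&=\frac{\rho^2}2\sum_{x\ne x'}\mathbb E\big[\partial_x\partial_{x'}\Psi\cdot(1-\langle x,x'\rangle)(1-\langle e_x,e_{x'}\rangle)\big]\\&\le-\frac{\nu\rho^2}8\,\mathbb E_s\big[\|x-x'\|^2\|e_x-e_{x'}\|^2\big].\end{aligned}\tag{18}$$
Letting $\nu=\nu'\to\infty$ yields $\mathbb E\Phi\le\mathbb E\max H_0\le0$.

*Step 4: the remainder.* Let $d>n^{3/4}$. Take $T=a_0dL^2/n$ and $\nu=\sqrt{dL}/T$, where $a_0\in(0,1)$ will be fixed last. The constants below do not depend on $a_0$.

For unit vectors $f,f'$ and positive numbers $t,t'$, we have $\|tf-t'f'\|^2\ge tt'\|f-f'\|^2$. Apply this to $f=(\sqrt s\,x,\sqrt{1-s})$ and its analogue for $x'$. When (7) holds for the matrix $(W,w)$, we get $\|e_x-e_{x'}\|^2\ge cs\|x-x'\|^2$. By (18) and Jensen's inequality,
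$$\varphi'(s)\le-cs\,\nu\rho^2\big[(\mathbb E_s\|x-x'\|^2)^2-p^{-10}\big].\tag{19}$$

We now show that $\pi$ is spread out. Bounding the entropy of the support by $dL$ gives
$$\sum_x\pi_xH_s(x)\ge\max H_s-dL/\nu-n^{-2}.$$
Here $dL/\nu=o(\sqrt{dL})$. By (7), the norm term of $H_s$ also varies by $o(\sqrt{dL})$ over $\mathcal X$. So w.h.p. $\sum_x\pi_x\langle z,x\rangle\ge c\sqrt{dL}$. With $m_j=\pi\{x_j\ne0\}$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_jz_j^2m_j\ge cdL$.

Direct differentiation gives
$$\frac{\partial m_j}{\partial z_j}=\nu\sqrt{1-s\rho^2}\,(1-m_j)\sum_x\pi_xx_j.$$
Integrate by parts in $z_j$, and use $\sum_jm_j=d$ and the bound $|x_j|\le x_j^2\sqrt d/c_0$ on $\mathcal X$:
$$cdL\le\sum_j\mathbb E(z_j^2-1)m_j\le\nu\,\mathbb E_s\sum_j|z_jx_j|\mathbf 1\{x'_j=0\}\le C\nu\sqrt{dL}\,\big(\mathbb E_s\|x-x'\|^2+p^{-5}\big).$$
Hence $\mathbb E_s\|x-x'\|^2\ge cT$, and (19) gives $\varphi(1)\le\varphi(0)-c\nu\rho^2T^2$.

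*Step 5: the cost of the temperature.* By the choice of $\rho$,
$$\varphi(0)\le n^{-2}+\frac1\nu\,\mathbb E\log\sum_{|S|=d}e^{-\nu(\sqrt{Z_d}-\|z_S\|)}.$$
We have $Z_d-\|z_S\|^2=\sum_{j\in S\triangle S^0}|z_j^2-z_{(d)}^2|$. On the event (6), the logarithm is therefore at most
$$\sum_je^{-c|z_j^2-z_{(d)}^2|/T}\le2\sum_je^{-c|z_j^2-\lambda_d|/T},$$
because $L^2/\sqrt d=o(T)$. Off that event it is at most $dL$. By (5), $\varphi(0)\le CdT/\nu$. Altogether,
$$\sqrt{dL}\;\mathbb E\Phi\le CdT^2-c\,\frac{d^2L^2}nT=(Ca_0^2-ca_0)\Delta.$$
A small enough $a_0$ gives $M\ge c\Delta$. ∎

### A.4 Improving on forward selection

**Lemma A.5.** *If $d>n^{3/4}$, then w.h.p. $B_d-G_d\ge c\Delta$.*

**Proof.** We run $k$ extra steps and then delete $k$ variables whose coefficients have become small.

Let $h=dL^2/n$, so that $h_t\asymp h$ for $d/2\le t\le d$. By Lemma A.2 with $A=1$, at most $Cdh$ indices $j\in S_t$ have $v_j(t)^2\le\lambda_t$. Together with (4) and (6), this gives w.h.p.
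$$\#\{j\notin S_t:v_j(t)^2\ge\lambda_t-y\}\le C_0d(h+y)\qquad(d/2\le t\le d,\ 0\le y\le c).\tag{20}$$
Set $K=\lceil4C_0dh\rceil$ and $\tau=\sqrt{K/n}\asymp h/L$. Note that $\sqrt n\le K=o(d)$.

Let $k\le K$ be deterministic, to be chosen last. No constant below depends on it. Put $t_1=d+k-2K$ and $t_2=t_1+K$, and let
$$I=S_{t_2}\setminus S_{t_1},\qquad I'=S_{d+k}\setminus S_{t_2},\qquad Q=I\cup I'.$$
Write $m=n-t_1$, $\lambda=\lambda_{t_1}$, $\tilde X=P_{t_1}X$ and $\xi=(\xi_j(t_1))_{j\in Q}$. Define
$$\Gamma=\tilde X_Q^\top\tilde X_Q/m,\qquad a=\Gamma^{-1}\xi.$$
Thus $a/m$ is the coefficient vector of $r_{t_1}$ on $\tilde X_Q$.

*Step 1: w.h.p. $\|\Gamma-\mathrm{Id}\|\le C\tau$.* Rank the indices outside $S_{t_1}$ by decreasing $v_j(t_1)^2$. By (11) and (12), every $j\in Q$ has $v_j(t_1)^2\ge\lambda-o(1)$. By (20) and Lemma A.2 with $A$ large, the ranks of the elements of $Q$ sum to at most
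$$C_0d\sum_{j\in Q}\big(h+(\lambda-v_j(t_1)^2)_+\big)\le CK^2.$$
The sets of $2K$ indices with this property form an $\mathcal F_{t_1}$-measurable family. Its cardinality is at most $\binom{\lceil CK^2\rceil}{2K}/(2K)!\le e^{C'K}$.

Given $\mathcal F_{t_1}$, the $X_j^\perp$ have independent uniform directions. By the Davidson–Szarek bound and a union bound, the Gram matrix of these directions is within $C\tau$ of the identity for every set in the family. By (9), restoring the norms and the components along $r_{t_1}$ changes it by $\tilde O(n^{-1/2}+K/n)=o(\tau)$. This proves Step 1.

It follows that $\|a-\xi\|\le C\tau\sqrt{KL}$, while $|\xi_j|\asymp\sqrt L$ for all $j\in Q$. So at most $K/4$ indices have $|a_j-\xi_j|>2C\tau\sqrt L$. By (20), at most $K/4$ have $v_j(t_1)^2\ge\lambda$. Hence w.h.p.
$$\#\{i\in I:|a_i|\le\sqrt\lambda+C_1\tau\sqrt L\}\ge K/2.\tag{21}$$

*Step 2: resampling.* Let $\mathcal G$ record $\epsilon$, the first $t_2$ selected indices and columns, and all the vectors $P_{t_2}X_j$. It determines the later selections, as well as $a_{I'}$, $\xi_I$ and $\Gamma_{II}$.

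Given $\epsilon$ and the selected columns, the first $t_2$ selections impose one separate constraint on each other column, namely that it loses at every step. So given $\mathcal G$, the vectors $\Pi_{S_{t_2}}X_j$, $j\notin S_{t_2}$, are independent. Each is a standard Gaussian vector of $\operatorname{span}(X_{S_{t_2}})$ conditioned on an event, of probability $\omega_j$ say.

For the algorithm run without column $j$, the number $\omega_j$ is the conditional probability that $X_j$ loses at every step, given $\epsilon$, the other columns and the residual of $X_j$ at time $t_2$. Hence $\mathbb P(j\notin S_{t_2},\ \omega_j<p^{-2})\le p^{-2}$, and w.h.p. all $\omega_j\ge p^{-2}$.

The normal equations read
$$a_I=\Gamma_{II}^{-1}\xi_I-(m\Gamma_{II})^{-1/2}\sum_{j\in I'}a_j\zeta_j,\qquad\zeta_j=(m\Gamma_{II})^{-1/2}\tilde X_I^\top X_j.$$
Given $\mathcal G$, the $\zeta_j$ are independent. Each has density at most $1/\omega_j$ with respect to $\mathcal N(0,I_K)$.

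Set $\varsigma=\|a_{I'}\|/\sqrt m$. We work on the $\mathcal G$-measurable event, which holds w.h.p., where
$$\min_j\omega_j\ge p^{-2},\qquad\|\Gamma_{II}-\mathrm{Id}\|\le C\tau,\qquad\varsigma\asymp\tau\sqrt L,\qquad\max_{j\in I'}|a_j|\le n^{-c}\|a_{I'}\|.$$
By the density bound, unit linear forms of $\zeta_j$ have third absolute moment at most $CL^{3/2}$. Centered Gaussian quadratic forms with unit Frobenius norm have uniformly exponential tails, so the density bound also gives $\|\operatorname{Cov}(\zeta_j\mid\mathcal G)-\mathrm{Id}\|_F\le CL$. Consequently,
$$\|\operatorname{Cov}(a_I/\varsigma\mid\mathcal G)-\mathrm{Id}\|_F^2\le C(L^2+K\tau^2)\le n^{-c}K.$$

Thus, for all but a fraction $n^{-c}$ of the pairs $(i,i')$, the conditional covariance of $(a_i,a_{i'})/\varsigma$ is within $n^{-c}$ of the identity. For a sum of independent vectors in $\mathbb R^2$, the error of the normal approximation on convex sets is at most a constant times the sum of the standardized third moments (Bentkus, 2005). Here that sum is at most $CL^{3/2}n^{-c}$.

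Let $\mu_i=\mathbb E(a_i\mid\mathcal G)$, and let $f_i(x)$ be the mass of $[-x,x]$ under $\mathcal N(\mu_i,\varsigma^2)$. For each deterministic $x$, Chebyshev's inequality now gives w.h.p.
$$\#\{i\in I:|a_i|\le x\}=\sum_{i\in I}f_i(x)+O(n^{-c}K).\tag{22}$$

By (21) and (22), at least $K/4$ indices have $f_i(\sqrt\lambda+C_1\tau\sqrt L)\ge1/4$. For them, $|\mu_i|\le\sqrt\lambda+C\tau\sqrt L$. For any fixed $C_2$, these indices have $f_i(\sqrt\lambda-C_2\tau\sqrt L)$ bounded below by a positive constant. A second use of (22) gives $\vartheta=\vartheta(C_2)\in(0,1)$ such that w.h.p.
$$\#\{i\in I:|a_i|\le\sqrt\lambda-C_2\tau\sqrt L\}\ge\vartheta K.$$

*Step 3: deletion.* Take $k=\lfloor\vartheta K\rfloor$, and let $R$ consist of $k$ such indices. Setting their coefficients to zero shows that
$$G_{d+k}-U(S_{d+k}\setminus R)\le\frac{n-G_{t_1}}m\,a_R^\top\Gamma_{RR}a_R\le(1+C\tau)\|a_R\|^2\le k(\lambda+Ch-cC_2h).$$
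On the other hand, (4), (12) and (13) give $G_{d+k}-G_d\ge k(\lambda-Ch)$. The constants $c,C$ here do not depend on $C_2$. For $C_2$ large enough,
$$B_d\ge U(S_{d+k}\setminus R)\ge G_d+kh,$$
and $kh\asymp dh^2=\Delta$. ∎

### A.5 Proofs of the main results

**Proof of Theorem 2.1.** Since $B_d\ge G_d$, Lemmas A.3 and A.4 give $M\le C\Delta+n^{-c}\sqrt d$. If $d>n^{3/4}$, then $M\ge c\Delta$. Otherwise $\Delta\le n^{-c}\sqrt d$. In both cases (1) holds with $\kappa$ the point of $[c,C]$ nearest to $M/\Delta$.

In particular, $B_d\le Z_d+n^{-c}\sqrt d$ w.h.p., so Lemma A.3 gives the upper bound in (2). The lower bound is Lemma A.5 if $d>n^{3/4}$, and follows from $B_d\ge G_d$ otherwise. ∎

**Lemma A.6.**

1. *For all $x$ and $y>0$, $\mathbb P(|Z_d-x|\le y)\le Cy/\sqrt d+n^{-c}$.*
2. *If $d\to\infty$, then $(Z_d-\mathbb EZ_d)/\sqrt{8d}$ converges in law to $\mathcal N(0,1)$.*
3. *For $O(\log n)$ sizes satisfying (H) and deterministic $x_d$, the variance of $\mathbb P(\exists d,\ Z_d>x_d\mid X)$ is at most $n^{-c}$. W.h.p., the law of $Z_d$ given $X$ is within $n^{-c}$ of its unconditional law in Kolmogorov distance.*

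**Proof.** 1. Given $z_{(d+1)}^2$, which exceeds $1$ w.h.p., $Z_d$ is a sum of $d$ independent variables with densities bounded by $1$. Such a sum has density at most $\sqrt{2/d}$ (Rudelson and Vershynin, 2015, Theorem 1.2).

2. By Rényi's representation, $z_{(i)}^2=\psi(\sum_{k=i}^pe_k/k)$, where the $e_k$ are i.i.d. standard exponential and $\psi(x)=\bar F^{-1}(e^{-x})$. The derivative $\psi'$ increases to $2$. The partial derivative of $Z_d-2\sum_k\min(1,d/k)e_k$ in $e_k$ is bounded in absolute value by
$$\min(1,d/k)\Big(2-\psi'\Big(\sum_{l=d}^pe_l/l\Big)\Big).$$
The last factor is bounded and tends to $0$ in probability. By the Poincaré inequality for the exponential law, this difference has variance $o(d)$. The linear sum has variance $(8+o(1))d$ and satisfies Lindeberg's condition.

3. Let $z'$ be computed from the same $X$ and an independent noise. Then $z'=\varrho z+\sqrt{1-\varrho^2}\,z''$, where $z''$ is an independent copy of $z$ and $\varrho=\tilde O(n^{-1/2})$ w.h.p. So w.h.p. $Z_d(z')=Z_d(z'')+\tilde O(d/\sqrt n)$. By part 1, the events considered for $z'$ and for $z''$ differ with probability at most $n^{-c}$. This bounds the covariance of the events for $z$ and $z'$, which is the variance in question. For the last claim, apply Chebyshev's inequality at $n^{c'}$ equally spaced quantiles, with $c'$ small. ∎

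By Markov's inequality, an event that holds w.h.p. also has, w.h.p. over $X$, conditional probability at least $1-n^{-c}$. We use this below without further mention.

**Proof of Corollary 2.2 and Theorem 3.1.** Passing to subsequences, we may assume that $d/d_*$ has a limit in $[0,\infty]$. By Lemma A.6(3), the following arguments apply both conditionally on $X$ and unconditionally.

If the limit is $0$, the three statistics differ by $o_{\mathbb P}(\sqrt d)$. By Lemma A.6(1) their laws merge, and both levels tend to $\alpha$.

If the limit is finite and positive, then $\Delta\asymp\sqrt d$. The variables $Z_d$ and $B_d$ are asymptotically normal with variance $8d$, centered at $\mathbb EZ_d$ and $\mathbb EZ_d-\kappa\Delta$ respectively. Moreover, $G_d\le B_d-c\Delta$ w.h.p. So the three distances stay away from $0$, $\alpha_G$ stays above a constant larger than $\alpha$, and $\alpha_Z$ stays below a constant smaller than $\alpha$.

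If the limit is infinite, then
$$Z_d=\mathbb EZ_d+o_{\mathbb P}(\Delta),\qquad B_d=\mathbb EZ_d-\kappa\Delta+o_{\mathbb P}(\Delta),\qquad G_d\le B_d-c\Delta\ \text{ w.h.p.}$$
The three laws are asymptotically carried by disjoint intervals, in the order $G_d<B_d<Z_d$. The remaining claims follow. ∎

**Proof of Theorem 3.2.** We have $|\mathcal D|\le1+\log_2n$, so a union bound over $\mathcal D$ preserves errors of size $n^{-c}$.

1. For every $d\in\mathcal D$ we have $\Delta\le n^{-c}\sqrt d$. By Theorem 2.1 and Lemma A.6, w.h.p.
$$\mathbb P(G_d\le u_d<B_d\mid X)\le\sup_x\mathbb P\big(|Z_d-x|\le n^{-c}\sqrt d\mid X\big)+n^{-c}\le n^{-c'}.$$
Summing over $d$ gives $\alpha\le\alpha_G\le\alpha+o(1)$.

2. The set $\mathcal D$ contains a size $d$ between $n^{4/5+\eta}/2$ and $n^{4/5+\eta}$. It satisfies (H), and $\Delta\ge n^c\sqrt d$. Let $\Lambda=\sum_{t\le d}\lambda_t$. By (6), $Z_d=\Lambda+\tilde O(\sqrt d)$ w.h.p. By Theorem 2.1, for a small $c_1>0$, the number $x=\Lambda-(\kappa+c_1)\Delta$ satisfies $G_d<x<B_d$ w.h.p.

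The common individual level of the greedy calibration is at least $\alpha/|\mathcal D|$, which exceeds $n^{-c}$. Hence w.h.p. $u_d\le x$, and $\alpha_G\ge\mathbb P(B_d>x\mid X)\ge1-n^{-c}$.

3. W.h.p., $B_d\le Z_d+n^{-c}\sqrt d$ for all $d\in\mathcal D$. The critical values are deterministic, so parts 1 and 3 of Lemma A.6 give
$$\alpha_Z\le\mathbb P\big(\exists d\in\mathcal D,\ Z_d>u_d-n^{-c}\sqrt d\mid X\big)+o_{\mathbb P}(1)=\alpha+o_{\mathbb P}(1).\qquad∎$$
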